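\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\calB{\mathcal{B}}
\def\calL{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{A sharp solid angle bound for the determinant condition measure
of linear semi-infinite systems and its application to completely positive matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muramatsu, Kitahara, Louren\c{c}o, Okuno and Tsuchiya measure the conditioning of a
convex cone $K$ by the largest determinant $d^*(K)$ of unit vectors in $K$.
We ask how large the solid angle $\gamma(K)$ can be when $d^*(K)$ is given.
We prove that $d^*(K)\ge\sin(2\pi\min\{\gamma(K),1/4\})$ in all sufficiently large
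dimensions and in dimensions two and three, with equality for every intersection of
two half-spaces. In these dimensions, a convex cone that fills a quarter of the space
therefore contains an orthonormal basis. For the convex relaxation of $d^*$ we prove
the inequality in every dimension. It follows that a covariance matrix with Gaussian
orthant probability at least $1/4$ is completely positive.
\end{abstract}

\section{Introduction}
Given vectors $a_t\in\R^m$ indexed by an arbitrary set $T$, consider the cone
\[
 K=\{y\in\R^m \mid a_t^Ty\ge0\ (t\in T)\}.
\]
Throughout, $m\ge2$ and a \emph{cone} is a closed convex cone with nonempty interior.
Extending work of Chubanov \cite{Ch}, Muramatsu et al.\ \cite{MKLOT} gave a projection
and rescaling algorithm for the strict system $a_t^Ty>0$ $(t\in T)$. Its complexity is
governed by
\[
 d^*(K)=\max\{|\det(y_1,\dots,y_m)| \mid y_j\in K,\ \|y_j\|\le1\}.
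\]
When it finds neither a solution nor a certificate of infeasibility, it reports that
$d^*(K)\le\epsilon$.

How much of the space can still be feasible after such a report? We measure this by the
solid angle $\gamma(K)=\P(g\in K)$, where $g$ is a standard Gaussian vector. The question
is already of interest at the top of the scale. We have $d^*(K)\le1$, with equality
exactly when $K$ contains an orthonormal basis. So we are asking in particular how large a
cone can be without containing one.

It is convenient to write
\[
 \alpha(K)=2\pi\gamma(K),\qquad S(x)=\sin\min\{x,\pi/2\}.
\]
A \emph{wedge} is a cone defined by two inequalities. For a wedge, $\alpha$ is the dihedral
angle and $d^*=S(\alpha)$. We show that wedges are extremal, in the following sense.
\begin{enumerate}[$(i)$]
\item There is an absolute constant $m_0$ such that, if $m\ge m_0$ or $m\le3$, every cone
in $\R^m$ satisfies
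\begin{equation}\label{eq:main}
 d^*(K)\ge S(\alpha(K))
\end{equation}
(Theorem \ref{th:main}). Thus $\gamma(K)\ge1/4$ forces an orthonormal basis in $K$, and
$1/4$ cannot be lowered.
\item In every dimension, \eqref{eq:main} holds when $d^*$ is replaced by its convex
relaxation $\bar d$ (Theorem \ref{th:relax}).
\item Every covariance matrix whose orthant probability is at least $1/4$ is completely
positive. If its rank is at least $m_0$, its cp-rank equals its rank
(Corollary \ref{cor:cp}).
\end{enumerate}
There is no error term in \eqref{eq:main}, and $\gamma(K)$ may be arbitrarily small.
We do not compute $m_0$, and we have not proved \eqref{eq:main} for $4\le m<m_0$.

\subsection{Previous works on determinants and solid angles}
Rescaling algorithms in the oracle model are usually analyzed through Goffin's measure,
the inradius of the cone; see Dadush, V\'egh and Zambelli \cite{DVZ}.
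In \cite{MKLOT}, $d^*$ is compared with that measure on two examples.

The best lower bound on $d^*$ in terms of $\gamma$ that we know of comes from
symmetrization. Following Macbeath \cite{Mac}, Chen \cite{Chen} proved that centered balls
minimize the largest determinant among sets of given volume. Applied to the part of
$K\cup(-K)$ in the unit ball, this gives $d^*(K)\ge\alpha(K)/\pi$ for $K\ne\R^m$.
This bound is too small by a factor $\pi$ for thin wedges, and it reaches $1$ only for
half-spaces. An inequality in the opposite direction, for simplicial cones, appears in
Ivanov \cite[Lemma 2.1]{Iv}.

Zakharov \cite{Za} proved that every subset of the sphere of density at least some
absolute constant $c_0<1$ contains an orthonormal basis. This covers cones with
$\gamma(K)\ge c_0/2$. The band $|y_1|<m^{-1/2}$ contains no orthonormal basis and has
density tending to $0.68\ldots$. Hence no theorem on arbitrary sets can bring the threshold
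for cones below $0.34$ in this way. Table \ref{tab:1} summarizes the comparison.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
 & lower bound on $d^*$ & $\gamma$ that forces $d^*=1$\\ \hline
Symmetrization \cite{Mac,Chen} & $\alpha/\pi$ & $1/2$\\
Zakharov \cite{Za} & none & $c_0/2>0.34$\\
This paper ($m\ge m_0$ or $m\le3$) & $S(\alpha)$, sharp & $1/4$, sharp
\end{tabular}
\caption{Bounds on $d^*$ in terms of the solid angle}\label{tab:1}
\end{table}

The relaxation $\bar d$ is the $D$-optimal design problem of Kiefer and Wolfowitz
\cite{KW}. Nikolov \cite{Ni} rounds it to $m$ vectors, losing a factor of about $e^{m/2}$.
Here we can afford no loss. Near a wedge we construct the $m$ vectors directly, by one
reflection. Away from wedges the relaxed inequality has some slack, and we round a
symmetrized problem with loss $1+o(1)$.

\subsection{Organization of this paper}
Section \ref{sec:prelim} collects notation and standard tools.
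Section \ref{sec:relax} treats the relaxed measure, and Section \ref{sec:near} treats cones
close to a wedge. The main theorem is proved in Section \ref{sec:main} and applied in
Section \ref{sec:app}. Section \ref{sec:concl} discusses what remains open.

\section{Preliminary observations}\label{sec:prelim}
We write $K^*$ for the dual cone, and $\phi,\Phi$ for the standard normal density and
distribution function. We also use $\gamma$ for the Gaussian measure of any set.
For $K\ne\R^m$, let $\theta(K)$ be the least angle of a wedge containing $K$, where a
half-space counts as a wedge of angle $\pi$. Then $\alpha(K)\le\theta(K)$, and
$\pi-\theta(K)$ is the largest angle between two vectors of $K^*$.

Since $r\le e^{(r^2-1)/2}$, every $m\times m$ matrix $Y$ with columns in $K$ satisfies
\begin{equation}\label{eq:frob}
 d^*(K)\ge|\det Y|\exp\left(\frac{m-\|Y\|_F^2}{2}\right).
\end{equation}
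The relaxed measure is defined by
\[
 \bar d(K)^2=\max\Big\{\det X \;\Big|\; X=\sum_i y_iy_i^T,\ y_i\in K,\ \tr X=m\Big\},
\]
where the sum may have any finite number of terms. Clearly $d^*\le\bar d\le1$.
The feasible set is compact and convex. By strict concavity of $\log\det$, the maximizer
$X$ is unique and is characterized by
\begin{equation}\label{eq:opt}
 y^TX^{-1}y\le\|y\|^2\qquad(y\in K).
\end{equation}
Moreover, $\bar d(K)=1$ if and only if $X=I$.

\begin{example}\label{ex:wedge}
A wedge $W$ of angle $\theta\le\pi/2$ consists of the points $y=sp_1+tp_2+z$ with
$s,t\ge0$ and $z\perp p_1,p_2$, where $p_1,p_2$ are unit vectors at angle $\theta$.
Let the columns of $Y$ be $p_1$, $p_2$ and an orthonormal basis of $\{p_1,p_2\}^\perp$.
Then $X=YY^T$ satisfies \eqref{eq:opt}, because $y^TX^{-1}y=s^2+t^2+\|z\|^2$.
Hence $d^*(W)=\bar d(W)=\sin\theta$. For wider wedges both measures equal $1$.
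\end{example}

We use the following known results. For (F1)--(F4) see, e.g., \cite{AGM,BP,Le}.
\begin{enumerate}[(F1)]
\item (Isoperimetry) If $\gamma(Z)\ge\Phi(a)$, then the $r$-neighborhood of $Z$ has measure
at least $\Phi(a+r)$.
\item (Poincar\'e) For Lipschitz $f$, we have $\Var f\le\E\|\nabla f\|^2$ under $\gamma$, and
$\Var f\le\frac{r^2}{n-1}\E\|\nabla f\|^2$ on a sphere of radius $r$ in $\R^n$.
\item (Sudakov) A compact set $Z$ with $\E\max_{a\in Z}a^Tg\le w$ has an $\varepsilon$-net of
size $\exp(O(w^2/\varepsilon^2))$.
\item Marginals of log-concave densities are log-concave. A nonnegative random variable with
log-concave density and mean $1$ has variance at most $1$.
\item (Caffarelli \cite{Ca}) The measure $\gamma$ conditioned on a convex set with nonempty
interior is the image of $\gamma$ under a Lipschitz map whose Jacobian $H$ is symmetric and
satisfies $O\preceq H\preceq I$ almost everywhere.
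\item (Macbeath \cite{Mac}) Among convex bodies of volume $v$ in $\R^n$, ellipsoids minimize
the volume of the largest inscribed simplex. In particular this volume is at least
$\sqrt{n+1}\,v/(n!\,\omega_n)$, where $\omega_n$ is the volume of the unit ball.
\end{enumerate}

Let $\mu=\mu(K)$ and $V=V(K)$ be the mean and covariance of $g$ conditioned on $g\in K$.
Note that $\mu$ is an interior point of $K$.

\begin{lemma}\label{lem:mom}
We have $V\preceq I$ and $\tr(I-V)=\|\mu\|^2$. A vector $y$ with the conditioned law can be
coupled with $g$ so that $\E\|g-y+\mu\|^2\le\|\mu\|^2$.
\end{lemma}
\begin{proof}
Conditioning on a cone does not change the law of $\|g\|$, so $\tr V+\|\mu\|^2=m$.
Let $y$ be the image of $g$ under the map in (F5). By (F2), $V\preceq\E H^2\preceq I$ and
\[
 \E\|g-y+\mu\|^2\le\E\tr(I-H)^2\le\E\tr(I-H^2)\le\tr(I-V).\qedhere
\]
\end{proof}

\section{The relaxed measure}\label{sec:relax}
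We first prove the inequality for $\bar d$, and show that it is nearly tight only for cones
close to a wedge.

\begin{theorem}\label{th:relax}
Every cone satisfies $\bar d(K)\ge S(\alpha(K))$. Furthermore, there are absolute constants
$\delta_0,\kappa_0>0$ such that, for $0<\delta\le\delta_0$,
\[
 \bar d(K)<S((1+\delta)\alpha(K))\quad\Longrightarrow\quad
 \theta(K)\le(1+\kappa_0\delta)\alpha(K).
\]
\end{theorem}
\begin{proof}
We may assume $\bar d(K)<1$, so the largest eigenvalue $x_{\max}$ of the maximizer $X$
exceeds $1$. Put $\lambda=1-1/x_{\max}\in(0,1)$. Write the eigenvalues smaller than $1$ as
$1/(1+\lambda c_i)$ with $c_1\ge\dots\ge c_p>0$. In an orthonormal eigenbasis write
$y=(u,z)$, where $z\in\R^p$ corresponds to these eigenvalues. By \eqref{eq:opt},
\begin{equation}\label{eq:quad}
 \sum_ic_iz_i^2\le\|u\|^2\qquad((u,z)\in K).
\end{equation}
For fixed $z\ne0$, the slice of $K$ is therefore a convex set missing the open ball of radius
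$r=(\sum c_iz_i^2)^{1/2}$. It lies in a half-space at distance $r$ from the origin, so its
measure is at most
\[
 \Phi(-r)=\frac1\pi\int_0^{\pi/2}e^{-r^2/(2\sin^2t)}\,dt
\]
(Craig's formula \cite{Cr}). Integration over $z$ gives
\begin{equation}\label{eq:slice}
 \alpha(K)\le2\int_0^{\pi/2}F(\sin^{-2}t)^{-1/2}dt,\qquad
 F(s)=\prod_i(1+c_is)=1+\sum_{j\ge1}\sigma_js^j.
\end{equation}
Define $c=\sum_j\sigma_j\lambda^{j-1}$. Then $F(\lambda)=1+c\lambda$, and $F(s)\ge1+cs$ for
$s\ge1$. Hence
\[
 \alpha(K)\le\psi(c):=2\int_0^{\pi/2}(1+c\sin^{-2}t)^{-1/2}dt=2\arctan c^{-1/2}.
\]
The eigenvalues $x_i$ of $X$ sum to $m$, so
\[
 \lambda\sigma_1=\sum_{x_i<1}(1/x_i-1)\ge\sum_{x_i<1}(1-x_i)\ge x_{\max}-1>\lambda.
\]
Thus $c\ge\sigma_1>1$ and $\psi(c)<\pi/2$. By the arithmetic--geometric mean inequality,
\[
 \bar d(K)^2\ge\frac{x_{\max}}{F(\lambda)}=\frac{c}{(c-c\lambda)(1+c\lambda)}
 \ge\frac{4c}{(1+c)^2}=\sin^2\psi(c).
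\]
This proves the first statement.

Under the hypothesis of the second, we get $\psi(c)<(1+\delta)\alpha(K)$.
Let $R=\sum_{j\ge2}\sigma_j$. For $s\ge2$,
\[
 F(s)\ge1+cs+Rs\ge(1+cs)\left(1+\frac R{2c}\right).
\]
The integrand defining $\psi(c)$ lies between $\sin t/\sqrt{2c}$ and $\sin t/\sqrt c$, so the
range $t\le\pi/4$ carries at least one fifth of that integral. Now \eqref{eq:slice} yields
$1-(1+R/(2c))^{-1/2}\le5\delta$, that is, $R=O(\delta)c$. Since $c\le\sigma_1+R$, we have
$c=(1+O(\delta))\sigma_1$. Also $\sigma_1(\sigma_1-c_1)\le2\sigma_2=O(\delta)\sigma_1$.
Consequently $c_1=(1-O(\delta))c$ and $\psi(c_1)\le(1+O(\delta))\alpha(K)$.

By \eqref{eq:quad}, $K$ misses both open convex cones $\{\pm\sqrt{c_1}z_1>\|u\|\}$.
Separating $K$ from each gives a wedge $W$ with
$K\subseteq W\subseteq\{c_1z_1^2\le\|u\|^2\}$. The slicing argument, applied to $W$, shows that
$\theta(K)\le\alpha(W)\le\psi(c_1)$.
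\end{proof}

\section{Cones close to a wedge}\label{sec:near}
The results of this section hold in every dimension. We start with a way of producing an
orthonormal basis.

\begin{lemma}\label{lem:refl}
Let $K=\{(x,r)\mid r\ge h(x)\}$, where $h:\R^{m-1}\to[0,\infty)$ is sublinear.
If $\E[h(g)h(-g)]\le1/3$, then $K$ contains an orthonormal basis.
\end{lemma}
\begin{proof}
For a uniformly random orthonormal basis $(u_j)$ of $\R^{m-1}$, homogeneity gives
$\E\sum_jh(u_j)h(-u_j)=\E[h(g)h(-g)]$. Fix a basis for which the sum is at most $1/3$, with
signs chosen so that $h(u_j)\le h(-u_j)$. Then $v=\sum_jh(u_j)u_j$ satisfies
$\|v\|^2\le1/3$ and $h(-v)\le1/3$.

Let $e$ be the last coordinate vector and let $R$ be the reflection in the hyperplane
$(e-v)^\perp$. Then
\[
 b:=-Re=\frac{(1-\|v\|^2)e-2v}{1+\|v\|^2},\qquad
 Ru_j=\big(u_j+h(u_j)e\big)+h(u_j)b.
\]
Since $1-\|v\|^2\ge2h(-v)$, we have $b\in K$, and hence $Ru_j\in K$ for all $j$.
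\end{proof}

For a cone close to a wedge, we shall see that after rescaling the expectation in
Lemma \ref{lem:refl} is at most about $1/\pi$. This is just small enough.

\begin{lemma}\label{lem:near}
There is an absolute constant $\eta>0$ such that $d^*(K)\ge\sin\alpha(K)$ whenever
$\alpha(K)\le\pi/2$ and $\theta(K)\le(1+\eta)\alpha(K)$.
\end{lemma}
\begin{proof}
Write $\alpha=\alpha(K)$ and $\theta=\theta(K)$. By Example \ref{ex:wedge} we may assume
$\alpha<\theta$. In this proof $o(1)$ refers to $\eta\to0$, uniformly in $K$ and $m$.

\medskip\noindent\textbf{Step 1: the missing part of the wedge.}
Let $a_1,a_2$ minimize $a_1^Ta_2$ over unit vectors of $K^*$. They define a wedge
$W\supseteq K$ of angle $\theta$. Varying $a_2$ in a direction $b\in K^*$ gives
$(a_1-(a_1^Ta_2)a_2)^Tb\ge0$. So $p_1=(a_1-(a_1^Ta_2)a_2)/\sin\theta$ lies in $K$, as does the
vector $p_2$ obtained by exchanging the indices. These are unit vectors at angle $\theta$, and
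$W=\{sp_1+tp_2+z\mid s,t\ge0,\ z\perp p_1,p_2\}$.

Let $z$ be standard Gaussian in $\{p_1,p_2\}^\perp$. For $s,t\ge0$ put
$D(s,t)=\P(sp_1+tp_2+z\notin K)$. This function is nonincreasing in each variable.
Computing $\gamma(W\setminus K)$, we find
\[
 \Lambda:=\int_0^\infty\!\!\int_0^\infty D(s,t)e^{-(s^2+t^2)/2-st\cos\theta}\,ds\,dt
 =\frac{\theta-\alpha}{\sin\theta}=o(1).
\]
We label $p_1,p_2$ so that the region $t\le s$ contributes at most $\Lambda/2$.

Let $B=4\exp(2)\Lambda$, which we may assume is at most $1$. For $s,t\le1$, monotonicity gives
$stD(s,t)\le B/4$. It follows that $D(s,t)\le1/4$ whenever $\min\{st,s,t\}\ge B$.
A convex set $Z$ with $\gamma(Z)\ge3/4>\Phi(2/3)$ contains the centered ball of radius $2/3$.
For $\rho\ge1$, (F1) applied to $\rho Z=Z+(\rho-1)Z$ then gives
$1-\gamma(\rho Z)\le\Phi(-2\rho/3)\le e^{-\rho^2/5}$. Taking for $Z$ the slice of $K$ over
$(s/\rho,t/\rho)$, we obtain
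\begin{equation}\label{eq:tail}
 D(s,t)\le2e^{-\rho^2/5},\qquad\rho^2=\min\{st/B,\ s^2/B^2,\ t^2/B^2\}.
\end{equation}
For $\rho<1$ this bound is trivial.

\medskip\noindent\textbf{Step 2: rescaling.}
The unit vector at angle $\alpha$ from $p_1$ towards $p_2$ is $q=\varepsilon p_1+\kappa p_2$, where
\[
 \varepsilon=\frac{\sin(\theta-\alpha)}{\sin\theta}=(1+o(1))\Lambda,\qquad
 \kappa=\frac{\sin\alpha}{\sin\theta}=1+o(1).
\]
The linear map $M(s,z,r)=sp_1+z+rq$ has $\|M\|_F^2=m$ and $|\det M|=\sin\alpha$.
By \eqref{eq:frob}, it suffices to find an orthonormal basis in $M^{-1}K$.

The slice over a large multiple of $q$ contains a centered ball, so $q$ is interior to $K$.
Also $r\ge0$ on $M^{-1}K$. Thus $M^{-1}K=\{r\ge h(s,z)\}$ for a finite sublinear $h\ge0$, and
$h(-1,0)=1/\varepsilon$. By \eqref{eq:tail}, for fixed $s,r\ge0$,
\begin{equation}\label{eq:htail}
 \P(h(s,z)>r)=D(s+\varepsilon r,\kappa r)
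 \le2e^{-c(r^2+sr/\varepsilon)}+2e^{-cr^2/\varepsilon^2}
\end{equation}
with an absolute constant $c>0$.

\medskip\noindent\textbf{Step 3: the expectation.}
Now let $s$ be standard Gaussian as well, independent of $z$. By symmetry and sublinearity,
\[
 \E[h(s,z)h(-s,-z)]\le2\E[1_{s>0}h(s,z)h(0,-z)]+\frac2\varepsilon\E[1_{s>0}\,s\,h(s,z)].
\]
By \eqref{eq:htail} and dominated convergence, $\E h(0,z)^2=O(1)$ and
$\E[1_{s>0}h(s,z)^2]=o(1)$. So the first term is $o(1)$. The second term equals
\[
 \frac2\varepsilon\int_0^\infty\!\!\int_0^\infty s\phi(s)D(s+\varepsilon r,\kappa r)\,ds\,dr.
\]
Fix $\xi\in(0,1)$. The range $\kappa r>\xi$ contributes $O_\xi(\varepsilon)$, by \eqref{eq:htail}
and $\int_0^\infty se^{-csr/\varepsilon}ds=\varepsilon^2/(cr)^2$. The rest is at most
\[
 \frac2{\varepsilon\kappa}\int_0^\xi\!\!\int_0^\infty s\phi(s)D(s,t)\,ds\,dt.
\]
Here the part $s\le\xi$ contributes $O(\xi\Lambda/\varepsilon)=O(\xi)$. For $s\ge\xi$, put
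$w(s)=e^{-(s+\xi)^2/2}$. The ratio $s\phi(s)/w(s)$ increases with $s$ and $D(s,t)$ does not.
Chebyshev's integral inequality therefore gives
\[
 \int_\xi^\infty s\phi(s)D(s,t)\,ds
 \le\frac{\int_\xi^\infty s\phi(s)\,ds}{\int_\xi^\infty w(s)\,ds}\int_\xi^\infty w(s)D(s,t)\,ds.
\]
The fraction is $1/\pi+O(\xi)$. On the region $t\le\xi\le s$, the weight $w(s)$ is at most the
weight in $\Lambda$, so the integral of $wD$ over this region is at most $\Lambda/2$. Altogether,
\[
 \E[h(s,z)h(-s,-z)]\le\frac1\pi+O(\xi)+O_\xi(\varepsilon)+o(1).
\]
Choosing first $\xi$ and then $\eta$ small makes this less than $1/3$, and
Lemma \ref{lem:refl} applies.
\end{proof}

\section{The main theorem}\label{sec:main}
In this section we consider sequences of cones $K\subsetneq\R^m$ with $m\to\infty$.
We suppress the index of the sequence, and asymptotic notation refers to this limit.
The first two lemmas deal with large and with bounded $\|\mu(K)\|$, respectively.

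\begin{lemma}\label{lem:large}
If $\|\mu(K)\|\to\infty$, then $d^*(K)/\alpha(K)\to\infty$.
\end{lemma}
\begin{proof}
Let $e=\mu/\|\mu\|$, let $u$ be uniform on the part of $K$ in the unit ball, and let $p$ be the
density of $e^Tu$. The slice of this body at height $t>0$ has volume $\gamma(K)\omega_mp(t)$.
Taking the vertices of a largest simplex in the slice, we get from (F6)
\[
 d^*(K)\ge\gamma(K)\,\frac{\sqrt m\,\omega_m}{\omega_{m-1}}\,tp(t).
\]
The middle factor tends to $\sqrt{2\pi}$. Write $u=\|u\|\,y/\|y\|$, with $y$ distributed as in
Lemma \ref{lem:mom}. Each of $\|u\|$, $\|y\|/\sqrt m$ and $e^Ty/\|\mu\|$ tends to $1$ in
probability, the last because $V\preceq I$. Hence $\sqrt m\,e^Tu/\|\mu\|\to1$ in probability,
which forces $\sup_{t>0}tp(t)\to\infty$.
\end{proof}

\begin{lemma}\label{lem:round}
If $\|\mu(K)\|=O(1)$, then there are cones $C\subsetneq\R^m$ such that
\begin{gather*}
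 \alpha(C)\ge(1-o(1))\alpha(K),\qquad\theta(C)\ge(1-o(1))\theta(K),\\
 d^*(K)\ge(1-o(1))\bar d(C).
\end{gather*}
\end{lemma}
\begin{proof}
Let $\calB=\{a\in K^*\mid a^T\mu=1\}$, a compact convex set, and let
$\tau(y)=\max_{a\in\calB}(-a^Ty)$. Then $\tau$ is sublinear, $K=\{\tau\le0\}$, and
$\tau(y+s\mu)=\tau(y)-s$.

\medskip\noindent\textbf{Step 1: $\calB$ is close to a small subspace.}
By (F4), $a^TVa\le1$ for $a\in\calB$. Let $\calL_0$ be spanned by the eigenvectors of $V$ with
eigenvalue below $1/2$, and let $P_0$ project onto $\calL_0^\perp$. Then $\|P_0a\|^2\le2$ on
$\calB$, and $\dim\calL_0\le2\|\mu\|^2$ by Lemma \ref{lem:mom}. With the coupling of that lemma,
\[
 P_0g=(y-\mu)-(I-P_0)(y-\mu)+P_0(g-y+\mu).
\]
Applying $\tau$ to the three terms separately, we obtain
\begin{align*}
 \E\tau(P_0g)&\le1+\E\|V^{-1/2}(I-P_0)(y-\mu)\|+\sqrt2\,\E\|g-y+\mu\|\\
 &\le1+\sqrt{\dim\calL_0}+\sqrt2\,\|\mu\|=O(1).
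\end{align*}
Set $\varepsilon=(\log m)^{-1/3}$. By (F3), $P_0\calB$ has an $\varepsilon$-net of size
$m^{o(1)}$. Let $\calL$ be the span of this net, $\calL_0$ and $\mu$. Put
$k=\dim\calL=m^{o(1)}$, and let $P$ project onto $\calL^\perp$. Then $\|Pa\|\le\varepsilon$ on
$\calB$, and $\E\tau(Pg)\le\E\tau(P_0g)$ by Jensen's inequality.

Let $U$ be uniform among the orthogonal matrices that fix $\calL$ pointwise, and define the
Minkowski average
\[
 \bar\tau(y)=\E\,\tau(Uy),\qquad C=\{\bar\tau\le0\}.
\]
The function $\bar\tau$ is sublinear, agrees with $\tau$ on $\calL$, and satisfies
$\bar\tau(y+s\mu)=\bar\tau(y)-s$. In particular $\mu$ is interior to $C$ and $-\mu\notin C$.
On $\calL^\perp$ we have $\bar\tau(z)=\ell\|z\|$ with $0\le\ell=O(m^{-1/2})$. For $x\in\calL$, the
value $\bar\tau(x+z)$ is a nondecreasing $\ell$-Lipschitz function of $\|z\|$. Finally, $\tau$ is
$\varepsilon$-Lipschitz on each orbit $\{Uy\}$, so (F2) gives
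\begin{equation}\label{eq:var}
 \Var\tau(Uy)\le2\varepsilon^2\|y\|^2/m.
\end{equation}

\medskip\noindent\textbf{Step 2: the solid angle.}
Let $s=\sqrt\varepsilon$. By Jensen's inequality,
\[
 \gamma(\{\tau\le-2s\})=\gamma(K+2s\mu)\ge\gamma(K)e^{-(2s+2s^2)\|\mu\|^2}.
\]
So $Z=\{y\mid\tau(y)\le-2s,\ \|y\|^2\le2m\}\subseteq K$ has measure $(1-o(1))\gamma(K)$.

Consider an orbit with $\|y\|^2\le2m$ and $\bar\tau(y)>0$. On it, $\P(\tau\ge-s)\ge1/2$ by
\eqref{eq:var}. Let $f$ be $\tau$ truncated to the interval $[-2s,-s]$. By (F2),
\[
 \tfrac12s^2\,\P(\tau\le-2s)\le\Var f\le4\varepsilon^2\,\P(\tau\le0).
\]
Integrating over these orbits gives $\gamma(Z\setminus C)\le8\varepsilon\gamma(K)$. Therefore
\begin{equation}\label{eq:KC}
 \gamma(K\cap C)=(1-o(1))\gamma(K).
\end{equation}

\medskip\noindent\textbf{Step 3: the thinnest wedge.}
Let $b_1,b_2$ be the inner normals of a wedge of angle $\theta(C)$ containing $C$, scaled so
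that $b_i^T\mu=1$. Since $y+\bar\tau(y)\mu\in C$, we have $-b_i^Ty\le\bar\tau(y)$ for all $y$.
On $\calL^\perp$ this says that $\|Pb_i\|\le\ell$. On $\calL$ it says that some $a_i\in\calB$ has
the same $\calL$-component as $b_i$. Thus $\|a_i-b_i\|\le\varepsilon+\ell=o(1)$.
The distance from $\mu$ to $b_i^\perp$ is $1/\|b_i\|$, and it is at most $\|\mu\|\theta(C)$.
So the angle between $a_i$ and $b_i$ is $o(1)\theta(C)$, and $\theta(K)\le(1+o(1))\theta(C)$.

\medskip\noindent\textbf{Step 4: rounding.}
Let $X$ be the maximizer for $\bar d(C)$. By uniqueness it commutes with every $U$, so it
preserves $\calL$ and is a multiple of the identity on $\calL^\perp$.

We first check that $\|X\|=O(1)$. Let $\mu'$ and $V'$ be the mean and covariance for $K\cap C$.
By \eqref{eq:KC} and the Cauchy--Schwarz inequality, $\|\mu'\|^2\le(1+o(1))(1+\|\mu\|^2)$.
Averaging \eqref{eq:opt} over $K\cap C$ gives $\tr(X^{-1}V')\le m$. In an eigenbasis of $X$ with
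eigenvalues $x_1\ge\dots\ge x_m$, we thus have $\sum_i(x_i+V'_{ii}/x_i)\le2m$. Each term is at
least $2\sqrt{V'_{ii}}\ge2V'_{ii}$. By Lemma \ref{lem:mom},
\[
 x_1\le2m-2(\tr V'-1)=2+2\|\mu'\|^2=O(1).
\]

Put $M=X^{1/2}$ and write $I=\sum_in_iu_iu_i^T$ with $n_i>0$ and unit vectors $u_i\in M^{-1}C$.
The $\calL$-components $v_i$ of the $u_i$ satisfy
\[
 \sum_in_i=m,\qquad\sum_in_iv_iv_i^T=I_{\calL}.
\]
By Carath\'eodory's theorem we can change the weights so that these two equations still hold
and at most $k^2+1$ indices remain. Choose integers $1\le m_i\le\lceil n_i\rceil$ with sum $m$,
and let $\beta_i=\sqrt{n_i/m_i}$. The $k\times m$ matrix having $m_i$ columns equal to
$\beta_iv_i$ for each $i$ has orthonormal rows. Complete it to an orthogonal matrix
$Q=(q_1,\dots,q_m)$.

A column of type $i$ has the same $\calL$-component as $\beta_iu_i$. Its
$\calL^\perp$-component is longer than that of $\beta_iu_i$ by at most $(1-\beta_i^2)_+^{1/2}$.
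Since $\bar\tau(\beta_iMu_i)\le0$,
\[
 \sum_j\bar\tau(Mq_j)_+^2\le\ell^2\|X\|\sum_i(m_i-n_i)_+\le\ell^2\|X\|(k^2+1)=o(1).
\]
Together with \eqref{eq:var} and $\sum_j\|Mq_j\|^2=m$, this gives
$\E\sum_j\tau(UMq_j)_+^2=o(1)$. Fix $U$ for which the vector $w$ with entries
$w_j=\tau(UMq_j)_+$ has norm $o(1)$, and let $Y=UMQ$. Then $YY^T=X$, and the columns of
$Y'=Y+\mu w^T$ lie in $K$. By \eqref{eq:opt}, $\|Y^{-1}\mu\|\le\|\mu\|$. Hence
\[
 |\det Y'|=|1+w^TY^{-1}\mu|\,\bar d(C)=(1+o(1))\bar d(C),\qquad\|Y'\|_F^2=m+o(1),
\]
and \eqref{eq:frob} completes the proof.
\end{proof}

Combining these lemmas with Theorem \ref{th:relax}, we get some slack away from wedges.

\begin{lemma}\label{lem:far}
For each $\zeta>0$ there is $\delta>0$ such that every sequence with
$\theta(K)\ge(1+\zeta)\alpha(K)$ satisfies $d^*(K)\ge(1-o(1))S((1+\delta)\alpha(K))$.
\end{lemma}
\begin{proof}
Choose $\delta\le\delta_0/2$ with $(1+2\kappa_0\delta)(1+\delta)<1+\zeta$. By passing to
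subsequences and using Lemma \ref{lem:large}, we may assume $\|\mu\|=O(1)$. Take $C$ from
Lemma \ref{lem:round}. It suffices to show that $\bar d(C)\ge S((1+\delta)\alpha(K))$ for large $m$.

Suppose not. The first part of Theorem \ref{th:relax} gives $\alpha(C)<(1+\delta)\alpha(K)$.
For large $m$ we also have $\bar d(C)<S((1+2\delta)\alpha(C))$, so the second part gives
$\theta(C)\le(1+2\kappa_0\delta)(1+\delta)\alpha(K)$. This contradicts
$\theta(C)\ge(1-o(1))(1+\zeta)\alpha(K)$.
\end{proof}

Low dimensions are covered by spherical trigonometry; the proof is in Appendix A.

\begin{lemma}\label{lem:three}
Inequality \eqref{eq:main} holds for $m\le3$.
\end{lemma}

\begin{theorem}\label{th:main}
There is an absolute constant $m_0$ such that, if $m\ge m_0$ or $m\le3$, every cone
$K\subseteq\R^m$ satisfies
\[
 d^*(K)\ge\sin\big(2\pi\min\{\gamma(K),1/4\}\big).
\]
Equality holds for all wedges.
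\end{theorem}
\begin{proof}
In view of Example \ref{ex:wedge} and Lemma \ref{lem:three}, we only have to exclude a sequence
of counterexamples with $m\to\infty$. If $\alpha(K)>\pi/2$, we intersect $K$ with a circular cone
to get a counterexample with $\alpha(K)=\pi/2$. So we may assume that $\alpha(K)\le\pi/2$ and that
$\alpha(K)$ converges. By Lemma \ref{lem:near}, $\theta(K)>(1+\eta)\alpha(K)$. Let $\delta$ be
given by Lemma \ref{lem:far} for $\zeta=\eta/2$.

\medskip\noindent\textbf{Case (i): $\lim\alpha(K)<\pi/2$.}
Then $S((1+\delta)\alpha(K))/\sin\alpha(K)$ has a limit greater than $1$, and
Lemma \ref{lem:far} gives a contradiction.

\medskip\noindent\textbf{Case (ii): $\alpha(K)\to\pi/2$.}
We construct an orthonormal basis in $K$. We may assume $\gamma(K)\ge1/5$, so that
$\|\mu\|\le\sqrt5$. For a unit vector $a\in K^*$, the variable $a^Tg$ conditioned on $g\in K$ is
nonnegative with density at most $2$. Hence $a^T\mu\ge1/4$. The point $a_0$ of least norm in the
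convex hull of these unit vectors thus has $\|a_0\|>1/9$. The vector $e=a_0/\|a_0\|$ lies in $K^*$
and satisfies $a^Te>1/9$ for all such $a$. Taking $e$ as the last coordinate vector, we have
$K=\{(x,r)\mid r\ge h(x)\}$, where $h$ is nonnegative, sublinear and $9$-Lipschitz.

Let $K_\lambda=\{r\ge(1+\lambda)h(x)\}\subseteq K$. This cone arises by stretching one coordinate
by $1+\lambda$, which changes $\alpha$ and $\theta$ by $O(\lambda)$, uniformly in $m$.
So we can fix $\lambda>0$ such that, for large $m$,
\[
 \theta(K_\lambda)\ge(1+\eta/2)\alpha(K_\lambda),\qquad(1+\delta)\alpha(K_\lambda)\ge\pi/2.
\]
By Lemma \ref{lem:far}, $d^*(K_\lambda)\to1$. Let $Y$, with unit columns, attain
$d^*(K_\lambda)$. Its singular values $s_i$ satisfy
\[
 \sum_i(s_i-1)^2\le\sum_i(s_i^2-1-2\log s_i)=-2\log d^*(K_\lambda)=o(1).
\]
Hence there is an orthogonal $Q$ with $\|Q-Y\|_F=o(1)$. Write the columns of $Q$ as $(x_j,w_j)$,
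and put
\[
 v_j=\big((1+\lambda)h(x_j)-w_j\big)_+,\qquad\hat w=w+2v,\qquad w'=\hat w/\|\hat w\|.
\]
Since $h$ is $9$-Lipschitz, $\|v\|=o(1)$. As $\|w\|=1$, we get $\|\hat w\|\to1$ and
$\|w'-w\|\to0$. Since $h\ge0$, we also have $\hat w_j\ge|w_j|$ and $\hat w_j\ge(1+\lambda)h(x_j)$.

Multiply $Q$ on the right by the reflection in $(w+w')^\perp$, and change the sign of the last
row. The resulting orthogonal matrix has columns
\[
 \big(x_j-(w_j+w_j')b,\ w_j'\big),\qquad b=\frac{\sum_iw_i'x_i}{1+w^Tw'}.
\]
Because $\sum_iw_ix_i=0$, we have $\|b\|\le\|w'-w\|=o(1)$. Therefore, for large $m$ and all $j$,
\[
 h\big(x_j-(w_j+w_j')b\big)\le\left(\frac1{1+\lambda}+27\|b\|\right)\hat w_j\le w_j'.
\]
All the columns lie in $K$. Thus $d^*(K)=1$, a contradiction.
\end{proof}

\section{Applications to rescaling and complete positivity}\label{sec:app}
\subsection{Projection and rescaling}
Theorem \ref{th:main} answers the question from the introduction.

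\begin{corollary}
Let $m\ge m_0$ or $m\le3$, and let $0<\epsilon<1$. The largest solid angle of a cone in $\R^m$
with $d^*(K)\le\epsilon$ is exactly $(\arcsin\epsilon)/(2\pi)$.
\end{corollary}

So when the algorithm of \cite{MKLOT} reports $d^*(K)\le\epsilon$, a random direction is feasible
with probability at most $(\arcsin\epsilon)/(2\pi)$. No smaller bound follows from the reported
inequality, even for systems with two constraints.

\subsection{Completely positive matrices}
A matrix is \emph{completely positive} if it is a sum of matrices $bb^T$ with $b\ge0$. The least
number of terms is its \emph{cp-rank}, which is never less than its rank. The link between this
notion and rotating vectors into an orthant is classical; see \cite{BS}.

\begin{corollary}\label{cor:cp}
Let $x$ be a centered Gaussian vector in $\R^n$ whose covariance matrix $\Sigma$ has rank $m\ge2$.
If $\P(x\ge0)\ge1/4$, then $\Sigma$ is completely positive. Its cp-rank equals $m$ if $m\ge m_0$
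or $m\le3$, and is at most $m_0$ otherwise. The constant $1/4$ is best possible.
\end{corollary}
\begin{proof}
Write $\Sigma=A^TA$ with $A\in\R^{m\times n}$. If $3<m<m_0$, append zero rows to $A$ until it has
$m_0$ rows. The cone $K=\{y\mid A^Ty\ge0\}$ has $\gamma(K)=\P(x\ge0)\ge1/4$. By
Theorem \ref{th:main} it contains an orthonormal basis $(y_j)$, and
$\Sigma=\sum_j(A^Ty_j)(A^Ty_j)^T$.

A $2\times2$ correlation matrix with off-diagonal entry $-\rho<0$ is not completely positive. Its
orthant probability $1/4-(\arcsin\rho)/(2\pi)$ tends to $1/4$ as $\rho\to0$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}
We have shown that, in large dimensions, wedges have the smallest $d^*$ among cones of given solid
angle. We expect the same for $4\le m<m_0$. In that range we have proved it for $\bar d$, and for
$d^*$ when $\alpha(K)\le\pi/2$ and the cone is close to a wedge. The restriction on $m$ enters only
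in Section \ref{sec:main}, through the concentration arguments for cones far from every wedge.

The proof also uses full knowledge of $K$. It would be interesting to know whether an orthonormal
basis in a cone with $\gamma(K)\ge1/4+\epsilon$ can be found in polynomial time from a separation
oracle.

\section*{Appendix A: Proof of Lemma \ref{lem:three}}
Every cone in $\R^2$ other than the plane is a wedge, so let $m=3$ and $d^*(K)<1$. Let
$Y=(y_1,y_2,y_3)$ attain $d^*(K)$, let $n_j^T$ be the rows of $Y^{-1}$, and put $G=Y^TY\ne I$.
Replacing $y_j$ by $y$ multiplies the determinant by $n_j^Ty$. Hence $n_j^Ty\le\|y\|$ on $K$, with
equality at $y_j$. Differentiating at $y_j$ gives $y_j-n_j\in K^*$. So $a=G_{23}$, $b=G_{13}$ and
$c=G_{12}$ are nonnegative, and
\[
 K\subseteq K':=\{Yx\mid(G-I)x\ge0\}.
\]
It suffices to show that $\alpha(K')=\arcsin|\det Y|$.

Suppose first that $a,b,c>0$. Then $K'$ is generated by $Y(-a,b,c)^T$, $Y(a,-b,c)^T$ and
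$Y(a,b,-c)^T$, each of squared length $a^2+b^2+c^2-2abc$. Thus the $y_j$ are the midpoints of the
sides of the spherical triangle cut out by $K'$, whose area is $2\alpha(K')$. The classical
formulas of Cagnoli and Euler for the spherical excess \cite{TL}, written in terms of the
midpoints, read
\[
 \sin\alpha(K')=|\det Y|,\qquad\cos\alpha(K')\cos(l/2)=y_2^Ty_3,
\]
where $l$ is the length of the side through $y_1$. The second shows that $\alpha(K')<\pi/2$, and
the first gives the claim.

Otherwise we may assume $a=0$. Then $K'$ is the wedge with normals $n_1$ and $y_1-n_1$.
Since $\|y_1-n_1\|^2=\|n_1\|^2-1=-n_1^T(y_1-n_1)$, its angle is $\arcsin(1/\|n_1\|)$.
Finally $1/\|n_1\|=|\det Y|$, because $y_2\perp y_3$. \qed

\begin{thebibliography}{99}
\bibitem{AGM} S. Artstein-Avidan, A. Giannopoulos and V. D. Milman,
\emph{Asymptotic Geometric Analysis, Part I}, AMS, 2015.
\bibitem{BP} R. E. Barlow and F. Proschan, \emph{Mathematical Theory of Reliability}, Wiley, 1965.
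\bibitem{BS} A. Berman and N. Shaked-Monderer, \emph{Completely Positive Matrices},
World Scientific, 2003.
\bibitem{Ca} L. A. Caffarelli, Monotonicity properties of optimal transportation and the FKG and
related inequalities, \emph{Comm. Math. Phys.} 214 (2000), 547--563.
\bibitem{Chen} T. Chen, On some determinant and matrix inequalities with a geometrical flavour,
arXiv:1606.05208.
\bibitem{Ch} S. Chubanov, A polynomial algorithm for linear feasibility problems given by
separation oracles, Optimization Online, 2017.
\bibitem{Cr} J. W. Craig, A new, simple and exact result for calculating the probability of error
for two-dimensional signal constellations, \emph{Proc. IEEE MILCOM}, 1991, 571--575.
\bibitem{DVZ} D. Dadush, L. A. V\'egh and G. Zambelli, Rescaling algorithms for linear conic
feasibility, arXiv:1611.06427.
\bibitem{Iv} G. Ivanov, The maximal volume of projections of the cross-polytope, arXiv:2607.12072.
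\bibitem{KW} J. Kiefer and J. Wolfowitz, The equivalence of two extremum problems,
\emph{Canad. J. Math.} 12 (1960), 363--366.
\bibitem{Le} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, AMS, 2001.
\bibitem{Mac} A. M. Macbeath, An extremal property of the hypersphere,
\emph{Proc. Cambridge Philos. Soc.} 47 (1951), 245--247.
\bibitem{MKLOT} M. Muramatsu, T. Kitahara, B. F. Louren\c{c}o, T. Okuno and T. Tsuchiya,
An oracle-based projection and rescaling algorithm for linear semi-infinite feasibility problems
and its application to SDP and SOCP, arXiv:1809.10340.
\bibitem{Ni} A. Nikolov, Randomized rounding for the largest simplex problem,
\emph{Proc. STOC}, 2015, 861--870.
\bibitem{TL} I. Todhunter and J. G. Leathem, \emph{Spherical Trigonometry}, Macmillan, 1901.
\bibitem{Za} D. Zakharov, Spherical sets avoiding orthonormal bases, arXiv preprint, 2023.
\end{thebibliography}
\end{document}
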